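# How Much of the Follower Must the Leader See? Learning Markov Stackelberg Games under Coarse Monitoring

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Algorithms that learn to commit against a quantal-response follower fit his hidden reward to his observed actions. We ask what happens when these actions are observed only coarsely. In a tabular Markov Stackelberg game with a myopic logit follower, the leader learns only which cell of a known partition contains the follower's action. The cell sizes range from $n_{\min}$ to $n_{\max}$.

For a fixed number $N$ of follower actions and fixed rationality $\eta\ge1$, we determine how the sample complexity of finding an $\epsilon$-optimal policy grows with the number $m$ of leader actions. Up to logarithms and polynomial factors in the number of states and the horizon, it is $m^{1+\lfloor\log_2 n_{\min}\rfloor}$ for each fixed small $\epsilon$. It is $m^{1+\lfloor\log_2\min\{n_{\max},\,2n_{\min}\}\rfloor}/\epsilon^2$ when $\epsilon$ is small relative to $m$. Thus a leader who observes nothing pays a factor $m$ for every hidden bit. If she observes only whether one designated action was played, the complexity falls to $\min\{m/\epsilon^4,m^2/\epsilon^2\}$ for every $N\ge3$. We also show that, with no monitoring, a $\sqrt T$ regret bound requires the much larger coefficient $m^{\Omega(\sqrt N)}$. Our constants depend on $N$ and $\eta$, and those in the upper bound are not explicit.

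## 1 INTRODUCTION

In a Markov Stackelberg game (MSG), a leader announces a policy and a follower responds to it. The leader does not know the follower's reward and must learn through interaction. The manuscript that prompted this work, cited as (Source), obtains $\sqrt T$ regret against a myopic quantal follower by combining two losses. One is the negative log-likelihood of the follower's actions. The other is the Bellman error of a value function $U_h(s,a,b)$. Both losses need the follower's action $b$ as an input.

That input is often missing. A supplier may see whether a customer bought anything, but not what he bought. A defender may see her losses, but not the attack that caused them. This leads to our question:

*How much of the follower's action must the leader observe in order to learn her optimal commitment efficiently?*

One might expect the cost to be governed by the largest set of actions that the leader cannot tell apart. We show that it is governed by the smallest. Our contributions are as follows.

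- We give an algorithm for every monitoring partition (Theorem 1). It rests on a stability inequality for exponential sums with few negative coefficients, which needs no separation between the exponents (Lemma 2).
- For $\eta\ge1$, we prove lower bounds with the same exponents of $m$, both at fixed accuracy and as $\epsilon\to0$ (Theorem 2).
- We show that without monitoring, $\sqrt T$ regret is far more expensive than finding a good policy (Theorem 3).

The table lists three cases in which our bounds match for all small $\epsilon$. Here $N\ge3$, $\eta\ge1$, the number of states and the horizon are fixed, $m$ is large, and logarithms are omitted.

| The leader observes | Sample complexity |
|---|---|
| the follower's action | $m/\epsilon^2$ |
| whether one designated action was played | $\min\{m/\epsilon^4,\ m^2/\epsilon^2\}$ |
| nothing about the action | $m^{1+\lfloor\log_2N\rfloor}/\epsilon^2$ |

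## 2 RELATED WORK

**Learning against a quantal follower.** Wu et al. (2022) recover a follower's utility from his quantal responses. Chen et al. (2023) and (Source) give regret bounds for MSGs with function approximation. Zhang (2026) attains the minimax leading rate for linear MSGs without knowing $\eta$, and also proves search lower bounds. All of these works observe the follower's action. Our lower bounds hold at $\eta=1$, where that problem is easy, so they isolate the effect of monitoring.

**Unobserved responses.** The closest work in motivation is Zhao et al. (2023). They compare observed and unobserved responses of an exactly best-responding follower, in particular cooperative games with continuous actions. To my knowledge, the sample complexity against a quantal follower under coarse monitoring has not been studied.

**Techniques.** Kahle (2010) proves that a nonzero table whose $j$-way marginals all vanish has at least $2^j$ negative entries. This is the noiseless case of Lemma 2. What we add is a linear error bound that stays uniform as atoms collide. Its proof adapts the leading-monomial argument from polynomial identity testing (Forbes & Shpilka, 2013) by counting negative eigenvalues in place of rank. We also use the determinant-doubling argument of Awerbuch & Kleinberg (2008) and layer-by-layer exploration in the style of Du et al. (2019). Lemma 1 is a standard interpolation estimate.

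## 3 PRELIMINARIES

**Game.** There are $S$ states, a horizon $H$ and a fixed initial state. The leader's action set $\mathcal A$ has size $m$, and the follower's action set $\mathcal B$ has size $N\ge2$. Before each episode the leader announces $\pi_h(\cdot|s)\in\Delta(\mathcal A)$ for all $(h,s)$. The follower has an unknown reward $r_h(s,a,b)\in[0,1]$ and plays
$$\nu_h^\pi(b|s)\propto\exp\Big(\eta\sum_a\pi_h(a|s)\,r_h(s,a,b)\Big).$$
The leader independently draws $a\sim\pi_h(\cdot|s)$. Since she cannot see $b$, her policy does not condition on it.

Her reward and the next state are then drawn from an unknown kernel $Q_h(\cdot|s,a,b)$. A reward in $[0,1]$ can be replaced by a Bernoulli draw with that mean, so we take the outcome space to be $\mathcal O=\{0,1\}\times\mathcal S$. Her expected total reward is $J(\pi)$.

**Monitoring.** The set $\mathcal B$ is partitioned into known cells $\mathcal B_c$. At each step the leader observes her own action, the outcome, and the cell containing $b$. Let $\mathcal B_1$ be a smallest cell, of size $n_{\min}$, and let $n_{\max}$ be the largest cell size. Define
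$$k=\lfloor\log_2n_{\min}\rfloor,\qquad \ell=\lfloor\log_2\min\{n_{\max},2n_{\min}\}\rfloor .$$
Then $\ell=k+1$ if $n_{\max}\ge2^{k+1}$, and $\ell=k$ otherwise.

**Objectives.** Let $T^*(\epsilon)$ be the least number of episodes with which some algorithm outputs an $\epsilon$-optimal policy with probability at least $3/4$ in every game. Let $\mathrm{Reg}^*(T)$ be the minimax expected value of $\sum_{t\le T}(\max_\pi J(\pi)-J(\pi^t))$. Algorithms know $\eta$ and the partition. The constants $C$, and those in $O(\cdot)$, depend only on $N$ and $\eta$.

**Local models.** The game at one pair $(h,s)$ is described by a *local model* $M=(r,Q)$. Write $\nu_b(x)$ for the response to a commitment $x\in\Delta(\mathcal A)$. The observable *statistics* are
$$q^M_{c,a,e}(x)=\sum_{b\in\mathcal B_c}\nu_b(x)\,Q(e|a,b),$$
where the event $e$ is a single outcome or all of $\mathcal O$. The latter choice gives the cell probability $p_c^M(x)$. For $F\subseteq\mathcal A$, define
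$$d_F(M,M')=\max_{x\in\Delta(F),\ a\in F,\ c,\ e}\big|q^M_{c,a,e}(x)-q^{M'}_{c,a,e}(x)\big|.$$

## 4 ALGORITHM

The algorithm maintains a small pool of *anchor* actions. It tests commitments that mix some anchors with at most $j+1$ other actions. It runs in one of two modes, $(j,\gamma)=(\ell,2)$ or $(j,\gamma)=(k,4)$.

Let $G_d=\{0,\dots,N^2-1\}^d$ and $\tau=1/(8N^2(N+1)^2)$. Let $\mathbf 1_a$ denote the point mass at $a$. For each nonempty $F\subseteq\mathcal A$ with $|F|\le2N+2$, fix $a_F\in F$ and define the test set
$$\mathcal X_F=\Big\{\mathrm{Unif}(F)+\tau\sum_{a\in F\setminus\{a_F\}}y_a(\mathbf 1_a-\mathbf 1_{a_F}):\ y\in G_{|F|-1}\Big\}.$$
Every $x\in\mathcal X_F$ satisfies $x_a\ge1/(2|F|)$ for all $a\in F$.

**Algorithm 1 (one state; accuracy $\zeta\le1/2$, confidence $\delta'\le 1/2$).** For a large constant $C_0$, set $\xi=(\zeta/C_0)^{\gamma/2}$. Start with a pool $P$ consisting of one action. Repeat the following at most $R=\lceil(N+1)\log_2((N+1)/\xi)\rceil+1$ times.

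1. Consider every untested set $F=K\cup E$ with $K\subseteq P$, $1\le|K|\le N+1$ and $|E|\le j+1$. Play each $x\in\mathcal X_F$ for $\lceil C_0\xi^{-2}\log(mS/(\xi\delta'))\rceil$ rounds. For $a\in F$, estimate $q_{c,a,e}(x)$ by the frequency of $(a,c,e)$ divided by $x_a$.
2. Let $\mathcal V$ be the set of local models that are within $\xi$ of every estimate so far.
3. If some $M',M''\in\mathcal V$ and some $D\subseteq\mathcal A$ with $|D|\le2N+2$ satisfy $d_D(M',M'')>\zeta$, add $D$ to $P$. Otherwise return any member of $\mathcal V$.

If $\mathcal V$ is empty or the iterations run out, return an arbitrary model.

**Algorithm 2 (the Markov game).** Set $\Delta=\epsilon/(8SH^2)$, $\upsilon=\Delta/(SH)$ and $\delta'=\delta/(2SH)$. In the *estimated game*, an episode halts on entering a state that has not been retained. For $h=1,\dots,H$ and each state $s$:

1. Compute the largest probability $\hat p_h(s)$ of reaching $s$ at step $h$ in the estimated game, and a policy attaining it.
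2. If $\hat p_h(s)\ge2\Delta$, retain $(h,s)$. Use that policy to reach it, and run Algorithm 1 there with $\zeta=\upsilon/(2SN\hat p_h(s))$.

Output an optimal policy of the estimated game. The episode budget for step 2 is given in Appendix B.3.

## 5 THEORETICAL RESULTS

**Theorem 1 (Upper bound).** *Let $\eta>0$ and $\epsilon,\delta\in(0,1/2)$. For every partition, Algorithm 2 in the better of its two modes outputs an $\epsilon$-optimal policy with probability at least $1-\delta$. The number of episodes is at most*
$$C\min\Big\{\frac{(SH)^{13}m^{k+1}}{\epsilon^4},\ \frac{(SH)^7m^{\ell+1}}{\epsilon^2}\Big\}\log^{N+2}\frac{mSH}{\epsilon\delta}.$$

**Theorem 2 (Lower bound).** *Let $\eta\ge1$. There is $\kappa=\kappa(N)>0$ such that for every partition, all $m\ge1/\kappa$ and all $\epsilon\le\kappa$, already with $S=H=1$,*
$$T^*(\epsilon)\ge\kappa\Big(\frac{m^{k+1}}{\epsilon^2}+\min\Big\{\frac m{\epsilon^4},\frac{m^{\ell+1}}{\epsilon^2}\Big\}\Big).$$

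The lower bound uses Bernoulli rewards. They can be made deterministic by adding a second step with one rewarding and one unrewarding state.

For fixed $S$ and $H$, the two theorems match up to logarithms in each of these cases:

- $\epsilon$ is fixed, where the rate is $m^{k+1}$;
- $\epsilon\le\kappa m^{-\ell/2}$, where the rate is $m^{\ell+1}/\epsilon^2$;
- $\ell=k$ or $n_{\min}=1$, for all $\epsilon\le\kappa$.

The last case gives the table in Section 1.

**Corollary 1.** *Let $\eta=1$, $S=H=1$, and $m=N$ a power of two. Without monitoring, there is an accuracy $\epsilon=N^{-O(\log\log N)}$, with an absolute constant in the exponent, at which $T^*(\epsilon)\ge N^{(1-o(1))\log_2N}$. Hence no algorithm has sample complexity polynomial in $(m,N,1/\epsilon)$.*

With observed actions and $\eta=1$, the complexity is polynomial. Every response then has probability at least $1/(eN)$, so pure commitments estimate $Q$ and all relevant differences of $r$.

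Exploring and then committing turns Theorem 1 into regret $\tilde O(m^{(\ell+1)/3}T^{2/3})$ for fixed $S$ and $H$. The next result shows that a $\sqrt T$ guarantee, the form proved in (Source), cannot in general keep the exponent $\ell+1$.

**Theorem 3 (The price of $\sqrt T$ regret).** *Suppose there is no monitoring, $\eta\ge1$ and $S=H=1$. Let $j\ge1$ satisfy $(2j+1)(j+1)\le N$. There is $\kappa=\kappa(N)>0$ such that, for all $m\ge1/\kappa$,*
$$\liminf_{T\to\infty}\ \mathrm{Reg}^*(T)^2/T\ \ge\ \kappa\,m^{j}.$$

Here $j$ can be taken of order $\sqrt N$, whereas $\ell+1=1+\lfloor\log_2N\rfloor$.

## 6 CONCLUSION

The exponent of the number of leader actions is set, up to an additive one, by the smallest monitoring cell. Three matters remain unresolved.

- The constant in Theorem 1 comes from compactness, and we make no claim of computational efficiency.
- When $\ell=k+1\ge2$, our bounds do not match at intermediate accuracies.
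- We do not determine the exact exponent in Theorem 3.

## REFERENCES

B. Awerbuch and R. Kleinberg. Online linear optimization and adaptive routing. *J. Comput. Syst. Sci.*, 2008.

S. Chen, M. Wang, and Z. Yang. Actions speak what you want. arXiv:2307.14085, 2023.

S. Du, A. Krishnamurthy, N. Jiang, A. Agarwal, M. Dudík, and J. Langford. Provably efficient RL with rich observations via latent state decoding. *ICML*, 2019.

M. Forbes and A. Shpilka. Explicit Noether normalization for simultaneous conjugation via polynomial identity testing. *RANDOM*, 2013.

T. Kahle. Neighborliness of marginal polytopes. *Beitr. Algebra Geom.*, 2010. arXiv:0809.0786.

Source. Manuscript on online learning in Markov Stackelberg games and RLHF, Appendices A–D. Its title and authors were not given in the text available to me.

J. Wu, W. Shen, F. Fang, and H. Xu. Inverse game theory for Stackelberg games: the blessing of bounded rationality. arXiv:2210.01380, 2022.

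W. Zhang. Rationality-agnostic reinforcement learning for quantal Stackelberg equilibrium. arXiv:2612.04752, 2026.

G. Zhao, B. Zhu, J. Jiao, and M. I. Jordan. Online learning in Stackelberg games with an omniscient follower. *ICML*, 2023.

## A TECHNICAL LEMMAS

An *exponential sum* is a function $f(z)=\sum_i\phi_ie^{\langle v_i,z\rangle}$ on $\mathbb R^d$ with at most $N^2$ terms, real coefficients $\phi_i$, and $\|v_i\|_\infty\le V$. The coefficients may be arbitrarily large and the exponents arbitrarily close. In every application, $d$ and $V$ are bounded in terms of $N$ and $\eta$. A point is *$j$-sparse* if it has at most $j$ nonzero coordinates.

**Lemma 1 (Interpolation).** *For each $\rho>0$, every exponential sum satisfies*
$$\sup_{\|z\|_\infty\le\rho}|f(z)|\le C(N,d,V,\rho)\max_{G_d}|f|.$$

*Proof.* Let $d=1$ and $\lambda_i=e^{v_i}\in[e^{-V},e^V]$. For $|z|\le\rho$, let $\sum_{t<N^2}\beta_t\lambda^t$ be the polynomial of least degree that interpolates $\lambda\mapsto\lambda^z$ at the distinct $\lambda_i$. Each divided difference in Newton's formula is a derivative of $\lambda^z$ at a point of $[e^{-V},e^V]$, divided by a factorial. Hence the $\beta_t$ are uniformly bounded. Since $f(z)=\sum_t\beta_tf(t)$, the claim follows. For $d>1$, apply this to one coordinate at a time. ∎

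**Lemma 2 (Few signs).** *Let $j\ge0$. Suppose an exponential sum has fewer than $2^j$ negative coefficients, or fewer than $2^j$ positive ones. Then*
$$\max_{G_d}|f|\le C(N,d,V)\max\{|f(\alpha)|:\alpha\in G_d\text{ is $j$-sparse}\}.$$
*In particular, this holds if $f$ has fewer than $2^{j+1}$ terms.*

*Proof.* We may assume that $j<d$ and, after changing sign, that the negative coefficients are the few ones. If the claim fails, there are such sums $f_t$ with $\max_{G_d}|f_t|=1$ whose values at the $j$-sparse points of $G_d$ tend to zero.

By Lemma 1, a subsequence converges pointwise on $\mathbb Z_{\ge0}^d$ to a function $g\not\equiv0$. Applying Lemma 1 on coordinate subspaces shows that $g$ vanishes at every $j$-sparse point.

Let $\alpha$ be the lexicographically least point with $g(\alpha)\ne0$. List the integer points $0\le\beta\le\alpha$, where the inequalities are coordinatewise, in lexicographic order as $\beta_1,\dots,\beta_n$. Since $\alpha$ is not $j$-sparse,
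$$n=\prod_i(\alpha_i+1)\ge2^{j+1}.$$
The map $\beta\mapsto\alpha-\beta$ reverses this order. Hence $\beta_u+\beta_{n+1-u}=\alpha$, and $\beta_u+\beta_w$ precedes $\alpha$ whenever $u+w\le n$.

The symmetric matrix $X=(g(\beta_u+\beta_w))_{u,w}$ therefore vanishes above its antidiagonal and has no zero entry on it. So $X$ is nonsingular, and its quadratic form vanishes on the span of the first $\lfloor n/2\rfloor$ coordinates. That span meets the positive eigenspace only at zero. Thus $X$ has at least $\lfloor n/2\rfloor\ge2^j$ negative eigenvalues.

On the other hand, $X$ is the limit of the matrices
$$(f_t(\beta_u+\beta_w))_{u,w}=\sum_i\phi_i\psi_i\psi_i^\top,\qquad\psi_i=(e^{\langle v_i,\beta_u\rangle})_u .$$
Each has fewer than $2^j$ negative eigenvalues, and this property passes to limits. This is a contradiction. ∎

**Lemma 3 (Test sets).** *If $|F|\le2N+2$, then*
$$d_F(M,M')\le C\max_{x\in\mathcal X_F,\ a\in F,\ c,\ e}\big|q^M_{c,a,e}(x)-q^{M'}_{c,a,e}(x)\big|.$$

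*Proof.* Multiply the difference of two statistics by the two softmax denominators, each of which lies in $[1,Ne^\eta]$ on the simplex. The result is an exponential sum with at most $N^2$ terms in the coordinates $y$ that define $\mathcal X_F$. The face $\Delta(F)$ lies in the region $\|y\|_\infty\le1/\tau$, so Lemma 1 applies. ∎

## B PROOF OF THEOREM 1

### B.1 From anchors to arbitrary commitments

We say that $K$ *$\xi$-spans* $D$ in $M=(r,Q)$ if every $i\in D$ has a vector $w_i\in\mathbb R^K$ with
$$\sum_{a\in K}w_i(a)=1,\qquad\|w_i\|_\infty\le2,\qquad\Big\|r(i,\cdot)-\sum_{a\in K}w_i(a)r(a,\cdot)\Big\|_\infty\le2\xi .$$

**Proposition 1.** *Let $1\le|K|\le N+1$ and $|D|\le2N+2$, and suppose that $K$ $\xi$-spans $D$ in $M$. In either mode $(j,\gamma)$, if $d_{K\cup E}(M,M')\le\xi$ for all $|E|\le j+1$, then $d_D(M,M')\le C\xi^{2/\gamma}$.*

*Proof.* We may assume $\xi\le1$ and $D\not\subseteq K$. Fix $y\in\mathcal X_K$ and a statistic $(c,a,e)$ with $a\in K\cup D$. For $z\in G:=G_{|D\setminus K|}$, put
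$$x(z)=y+\tau\sum_{i\in D\setminus K}z_i(\mathbf 1_i-w_i).$$
The choice of $\tau$ ensures that $x(z)\in\Delta(K\cup\operatorname{supp}z)$.

Under $M$, the logits at $x(z)$ are within $O(\xi)$ of those at $y$. So the statistics of $M$ at $x(z)$ are within $O(\xi)$ of the constants $p_{c'}:=p^M_{c'}(y)\ge e^{-\eta}/N$ and $q:=q^M_{c,a,e}(y)$.

Under $M'=(r',Q')$, the softmax weight of $b$ at $x(z)$ has the form $\omega_be^{\langle v_b,z\rangle}$, with $\omega_b\in[1,e^\eta]$ and $\|v_b\|_\infty\le\eta$. Define
$$Z_{c'}(z)=\sum_{b\in\mathcal B_{c'}}\omega_be^{\langle v_b,z\rangle},\qquad Z=\sum_{c'}Z_{c'},\qquad Y(z)=\sum_{b\in\mathcal B_c}Q'(e|a,b)\,\omega_be^{\langle v_b,z\rangle}.$$
On $G$ we have $1\le Z\le Ne^\eta$. Using the hypothesis with $E=\operatorname{supp}z$ and with $E=\operatorname{supp}z\cup\{a\}$ gives
$$Z_{c'}-p_{c'}Z=O(\xi)\quad\text{at all $(j+1)$-sparse }z\in G,\tag{B.1}$$
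$$Y-qZ=O(\xi)\quad\text{at all $j$-sparse }z\in G.\tag{B.2}$$

*Step 1: the cell probabilities.* The sum $f_{c'}=p_1Z_{c'}-p_{c'}Z_1$ has at most $n_{\min}<2^{j+1}$ negative coefficients. By (B.1) and Lemma 2, it is $O(\xi)$ on all of $G$. Summing over $c'$ gives $p_1Z-Z_1=O(\xi)$. Hence
$$Z_{c'}-p_{c'}Z=O(\xi)\quad\text{on all of }G.\tag{B.3}$$

*Step 2: the mode $(\ell,2)$.* There are two cases.

- If $\ell=k+1$, let $g=p_1Y-qZ_1$. It has at most $n_{\min}<2^\ell$ negative coefficients.
- If $\ell=k$, let $g=p_cY-qZ_c$. It has at most $n_{\max}<2^{\ell+1}$ terms.

By (B.3), on $G$ the function $g$ equals $p_1(Y-qZ)$ or $p_c(Y-qZ)$, respectively, up to $O(\xi)$. Then (B.2) and Lemma 2 give $Y-qZ=O(\xi)$ on $G$.

*Step 3: the mode $(k,4)$.* Let
$$g=p_cY-qZ_c=\sum_{b\in\mathcal B_c}\phi_b\,\omega_be^{\langle v_b,z\rangle},\qquad|\phi_b|\le1,$$
and view $g$ as a vector in $\mathbb R^G$. We approximate it by a sum over the smallest cell.

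Define $\Gamma_{c'}=(Z_{c'}(\alpha+\beta))_{\alpha,\beta\in G}$. For $\theta\in\mathbb R^G$, write $\theta[b]=\sum_\alpha\theta_\alpha e^{\langle v_b,\alpha\rangle}$, so that $\theta^\top\Gamma_{c'}\theta=\sum_{b\in\mathcal B_{c'}}\omega_b\theta[b]^2$. By Step 1 and Lemma 1, $f_c=O(\xi)$ on $G+G$. Therefore $\Gamma_c\preceq C(\Gamma_1+\xi I)$. The Cauchy–Schwarz inequality gives
$$\langle g,\theta\rangle^2=\Big(\sum_{b\in\mathcal B_c}\phi_b\omega_b\theta[b]\Big)^2\le C\,\theta^\top\Gamma_c\theta\le C\,\theta^\top(\Gamma_1+\xi I)\theta .$$
Take $\theta=(\Gamma_1+\xi I)^{-1}g$. Then $\langle g,\theta\rangle=\theta^\top(\Gamma_1+\xi I)\theta$, so this quantity is at most $C$. In particular $\|\xi\theta\|_2=O(\sqrt\xi)$. Since $g=\Gamma_1\theta+\xi\theta$, we obtain
$$g(z)=\sum_{b\in\mathcal B_1}\omega_b\,\theta[b]\,e^{\langle v_b,z\rangle}+O(\sqrt\xi)\quad\text{on }G.$$
The sum on the right has $n_{\min}<2^{k+1}$ terms. By (B.2) and (B.3), it is $O(\sqrt\xi)$ at $k$-sparse points. Lemma 2 extends this bound to $G$, and (B.3) then gives $Y-qZ=O(\sqrt\xi)$ on $G$.

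*Step 4: the whole face.* In both modes, the two statistics differ by $O(\xi^{2/\gamma})$ at $x(z)$ for all $y\in\mathcal X_K$ and $z\in G$. These points are the image of $G_{|K\cup D|-1}$ under an affine parametrization of the affine hull of $\Delta(K\cup D)$. Every point of that face has parameters bounded by $3/\tau$. Clearing denominators and applying Lemma 1, as in Lemma 3, completes the proof. ∎

### B.2 Learning one state

**Proposition 2.** *Algorithm 1 uses at most $n(\zeta)=Cm^{j+1}\zeta^{-\gamma}\log^{N+2}(mS/(\zeta\delta'))$ samples. With probability at least $1-\delta'$, its output $\hat M$ and the true model $M$ satisfy $d_{\mathcal A}(M,\hat M)\le\zeta$.*

*Proof.* The pool has size $O(R)=O(\log(1/\xi))$. So at most $Cm^{j+1}\log^{N+1}(1/\xi)$ sets are tested, each at $O(1)$ points. This gives the sample bound. Every test uses fresh samples, so Hoeffding's inequality and a union bound show that all estimates are $\xi$-accurate with probability at least $1-\delta'$. On this event, $M\in\mathcal V$ throughout.

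Suppose the algorithm stops in step 3. Given $x\in\Delta(\mathcal A)$, Carathéodory's theorem provides a commitment on at most $2N+1$ actions that has the same $2N$ logits as $x$ under $M$ and $\hat M$. Adding the action $a$ of a statistic to this support gives a set $D$ of size at most $2N+2$. Hence $d_{\mathcal A}(M,\hat M)\le\zeta$.

It remains to show that the algorithm stops. If it adds $D$ to $P$, then $d_D(M,M')>\zeta/2$ for some $M'\in\mathcal V$. By Lemma 3, $d_{K\cup E}(M,M')\le C\xi$ for every tested set. Apply Proposition 1 with $C\xi$ in place of $\xi$. For $C_0$ large, it shows that no $K\subseteq P$ of size at most $N+1$ can $\xi$-span $D$ in $M$.

Let $\Phi(P)$ be the largest absolute determinant of $N+1$ vectors chosen from
$$\{(1,r(a,\cdot)):a\in P\}\cup\{(0,\xi\mathbf 1_b):b\in\mathcal B\}.$$
Initially $\Phi=\xi^N$, and Hadamard's inequality gives $\Phi\le(N+1)^{(N+1)/2}$ at all times.

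Suppose $\Phi(P\cup D)\le2\Phi(P)$. By Cramer's rule, each $(1,r(i,\cdot))$ with $i\in D$ is then a combination of a maximizing basis for $P$, with coefficients in $[-2,2]$. The actions appearing in that basis would $\xi$-span $D$, which we have excluded. So each addition doubles $\Phi$, and there are fewer than $R$ additions. ∎

### B.3 Learning the Markov game

Because the follower is myopic, the leader faces an MDP whose actions are the commitments $x\in\Delta(\mathcal A)$. The outcome $o$ has probability $\sum_{a,c}x_aq_{c,a,\{o\}}(x)$. When Algorithm 1 succeeds at $(h,s)$, the estimated outcome law therefore has $L^1$ error at most $2SN\zeta=\upsilon/\hat p_h(s)$ for every $x$.

We proceed by induction on $h$ and assume that all earlier calls have succeeded. Truncate the true game at the same states as the estimated game. Let $\hat d^\pi_{h}(s)$ be the probability that $\pi$ reaches $(h,s)$ in the estimated game. Replace the kernels one step at a time, keeping the estimated kernels on the prefix. For any $\pi$, the two laws of the truncated trajectory up to step $h$ then differ in $L^1$ by at most
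$$\sum_{h'<h}\ \sum_{s\text{ retained at }h'}\hat d^\pi_{h'}(s)\,\frac{\upsilon}{\hat p_{h'}(s)}\le SH\upsilon=\Delta.\tag{B.4}$$

A retained pair is thus reached with true probability at least $\hat p_h(s)-\Delta\ge\hat p_h(s)/2$. Give it a budget of $\lceil16(n(\zeta)+\log(1/\delta'))/\hat p_h(s)\rceil$ episodes, and use an arbitrary model if the budget runs out. By a Chernoff bound, the budget supplies $n(\zeta)$ visits with probability at least $1-\delta'$. All calls therefore succeed with probability at least $1-2SH\delta'=1-\delta$.

Since $\zeta=\upsilon/(2SN\hat p_h(s))$ and $\hat p_h(s)\le1$, each budget is at most
$$Cm^{j+1}(S/\upsilon)^\gamma\log^{N+2}\frac{mSH}{\epsilon\delta}.$$
Summing over the $SH$ pairs and using $\upsilon=\epsilon/(8S^2H^3)$ gives the factor $(SH)^{3\gamma+1}m^{j+1}\epsilon^{-\gamma}$ in the theorem.

Finally, (B.4) shows that in the truncated true game every policy reaches a given non-retained pair with probability at most $3\Delta$. So every policy halts with probability at most $3SH\Delta$. Its true and estimated values differ by at most
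$$H\Delta+3SH^2\Delta\le\epsilon/2 .$$
An optimal policy of the estimated game is therefore $\epsilon$-optimal. ∎

## C PROOF OF THEOREM 2

**Balanced labels.** Given a set of follower actions and a set of at most that many labels, distribute the labels as evenly as possible. Choose weights $w_b\in[1,2]$ so that every label has the same total weight. We specify follower rewards by
$$\eta\,r(a,b)=\log w_b+\tfrac18+\mathrm{tilt}(a,b),\qquad|\mathrm{tilt}(a,b)|\le\tfrac18.\tag{C.1}$$
The right side lies in $[0,1]$, so this is admissible for $\eta\ge1$.

**Instances.** Let $t\in(0,1/8]$. We use two families.

- *Family I* has $j=k$. Every cell receives balanced labels $\sigma(b)\in\{\pm1\}^k$. Set $\lambda=t$ and $\gamma_1=\dots=\gamma_k=1/8$.
- *Family II* is used when $\ell=k+1$, and has $j=k+1$. One largest cell receives balanced labels in $\{\pm1\}^{k+1}$, and every other cell receives balanced labels in $\{\pm1\}^k\times\{0\}$. Set $\lambda=1/4$, $\gamma_1=\dots=\gamma_k=1/8$ and $\gamma_{k+1}=t$.

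Take disjoint blocks $\mathcal A_0,\dots,\mathcal A_j$ of size $m_*=\lfloor m/(j+1)\rfloor$. Draw $\mathbf a=(a_0,\dots,a_j)$ uniformly from their product. For $i\ge1$, set $\mathrm{tilt}(a_i,b)=\gamma_i\sigma_i(b)$, and let all other tilts be zero. The leader's reward is Bernoulli with mean
$$\tfrac12+\lambda\,\mathbb I(a=a_0)\prod_{i=1}^j\sigma_i(b).$$
The *null game* has the same weights, no tilts, and mean reward $1/2$.

**Information.** Fix a commitment $x$ and put $z_i=\gamma_ix_{a_i}$. Given the cell, the nonzero label coordinates are independent with means $\tanh z_i$. So the mean reward given the action and the cell differs from $1/2$ by at most $t\,\mathbb I(a=a_0)\prod_{i\ge1}x_{a_i}$.

The tilts multiply the weight of every cell by $\prod_{i\le k}\cosh z_i$, and this factor cancels. In Family II, the chosen largest cell gains a further factor $\cosh z_j\le1+z_j^2$. The $\chi^2$ divergence of the null cell law from the tilted one is then at most $z_j^4$.

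Hence the one-round KL divergence from the null game to game $\mathbf a$ is at most
$$4t^2\prod_{i=0}^jx_{a_i}+\mathbb I(\text{II})\,t^4x_{a_j}.$$
For every $x$, the average of this bound over $\mathbf a$ is at most
$$\iota:=4t^2m_*^{-(j+1)}+\mathbb I(\text{II})\,t^4/m_*.$$

**Value.** We have $z/2\le\tanh z\le z$ on $[0,1]$. In Family II, the chosen cell has probability at least $1/(2N)$. Therefore
$$\kappa_1t\prod_{i=0}^jx_{a_i}\le J_{\mathbf a}(x)-\tfrac12\le t\prod_{i=0}^jx_{a_i}$$
for some $\kappa_1=\kappa_1(N)>0$. In Family I we may take $\kappa_1=16^{-k}$.

Put $\kappa_2=\frac12\kappa_1(j+1)^{-(j+1)}$ and $t=\epsilon/\kappa_2$. The uniform commitment on $\mathbf a$ has value at least $1/2+2\epsilon$. So every $\epsilon$-optimal output $\hat x$ satisfies $\prod_{i=0}^j\hat x_{a_i}\ge\kappa_2$.

In the null game, $\hat x$ is independent of $\mathbf a$. By Markov's inequality, this event then has probability at most $m_*^{-(j+1)}/\kappa_2$, which is at most $1/4$ for large $m$. A successful algorithm makes the event have probability at least $3/4$ in game $\mathbf a$. The average total variation distance between the two experiments is thus at least $1/2$.

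Pinsker's inequality, Jensen's inequality and the chain rule give $T\iota\ge1/2$. Family I yields $T\ge\kappa m^{k+1}/\epsilon^2$. Family II yields $T\ge\kappa\min\{m/\epsilon^4,m^{\ell+1}/\epsilon^2\}$. When $\ell=k$, the first bound already implies the second. Halving $\kappa$ gives the stated sum. ∎

*Proof of Corollary 1.* Use Family I with $m=N=2^k$ and $t=1/8$. Then $1/\epsilon=16^{k+1}(k+1)^{k+1}=N^{O(\log\log N)}$. The condition on $m$ holds once $m_*\ge16(k+1)$, which is true for large $N$. We obtain $T\ge8m_*^{k+1}=N^{(1-o(1))\log_2N}$. ∎

## D PROOF OF THEOREM 3

We construct a game with about $(m/j)^j$ isolated optimal commitments and hide a small bonus at one of them. In this appendix, $C$ depends only on $N$.

**Instances.** Partition $\mathcal A$ into $j$ groups $\mathcal A_1,\dots,\mathcal A_j$, each of size at least $\lfloor m/j\rfloor$. Choose distinct numbers $\theta_a\in(0,1/(32j)]$. Draw $\mathbf a=(a_1,\dots,a_j)$ uniformly from the product of the groups. Define the linear functions
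$$L_i(x)=j\sum_{a\in\mathcal A_i}\theta_ax_a,\qquad s_{\mathbf a}(x)=\frac1{16j}\sum_{i=1}^jx_{a_i}.$$

Give $\mathcal B$ balanced labels $(\beta,\beta')\in\{0,\pm1,\dots,\pm j\}\times\{0,\dots,j\}$. The tilt of a label under $x$ is the sum of two parts:

- $2L_i(x)$ if $\beta=i>0$, $L_i(x)$ if $\beta=-i<0$, and $0$ if $\beta=0$;
- $\beta's_{\mathbf a}(x)$.

This is admissible in (C.1), and it makes the two label coordinates independent under the follower's response.

The leader's reward is Bernoulli with mean $\frac12+u_1(a,\beta)+t\,u_2(\beta')$, where $0\le t\le1/10$. For $a\in\mathcal A_i$, set
$$u_1(a,i)=-\tfrac18,\qquad u_1(a,-i)=\tfrac14e^{\theta_a},\qquad u_1(a,0)=-\tfrac18e^{2\theta_a},$$
and let $u_1$ vanish otherwise. Let $u_2(0),\dots,u_2(j)$ be the coefficients of the polynomial $\prod_{i=0}^{j-1}(\lambda-e^{i/(16j^2)})$, scaled by a positive constant so that $|u_2|\le1$. All mean rewards lie in $[0.2,0.9]$.

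**Value.** We have $J_{\mathbf a}=\frac12+F+tF_{\mathbf a}$, where
$$F(x)=-\frac{\sum_i\sum_{a\in\mathcal A_i}x_a\big(e^{L_i(x)}-e^{\theta_a}\big)^2}{8\big(1+\sum_i(e^{L_i(x)}+e^{2L_i(x)})\big)},\qquad F_{\mathbf a}(x)=\frac{\sum_{\beta'}u_2(\beta')e^{\beta's_{\mathbf a}(x)}}{\sum_{\beta'}e^{\beta's_{\mathbf a}(x)}}.$$

The function $F$ is nonpositive. It vanishes exactly when $\theta_a=L_i(x)$ for every $i$ and every $a\in\mathcal A_i\cap\operatorname{supp}x$. Each group then contains at most one supported action, and that action has mass $1/j$. So the zero set $\mathcal M$ consists of the uniform commitments on one action from each group. Its size is $\mu\ge\lfloor m/j\rfloor^j$.

The function $F_{\mathbf a}$ is bounded by $1$ and is $C$-Lipschitz in $L^1$. At a point of $\mathcal M$ that shares $i$ actions with $\mathbf a$, we have $s_{\mathbf a}=i/(16j^2)$. Hence $F_{\mathbf a}$ vanishes on $\mathcal M$, except at $\mathrm{Unif}(\mathbf a)$, where it equals a constant $\kappa_3=\kappa_3(j)>0$.

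Call $x$ *near* if it is within $1/\mu$ of $\mathcal M$ in $L^1$, and *far* otherwise. At near points,
$$\mathbb E_{\mathbf a}|F_{\mathbf a}(x)|\le C/\mu .$$
By compactness, $F\le-\Delta_*$ at all far points, for some $\Delta_*>0$ that does not depend on $T$.

**Regret.** When $t=0$, the law of the observations does not depend on $\mathbf a$. Call this the null game, with expectation $\mathbb E_0$. We may assume that the algorithm's regret there is at most $\mu\sqrt T$, since otherwise the claim holds.

Its expected number of far rounds in the null game is then at most $\mu\sqrt T/\Delta_*$, which is at most $T/\mu$ for large $T$. Writing $x^n$ for the commitment in round $n$, we get
$$\mathbb E_{\mathbf a}\mathbb E_0\sum_{n\le T}|F_{\mathbf a}(x^n)|\le CT/\mu.\tag{D.1}$$

The one-round KL divergence from the null game is at most $Ct^2F_{\mathbf a}(x)^2\le Ct^2|F_{\mathbf a}(x)|$. Set $t=\kappa_4\sqrt{\mu/T}$, which is at most $1/10$ for large $T$. By (D.1) and Pinsker's inequality, the average total variation distance from the null game is at most $C\kappa_4$.

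In game $\mathbf a$, the optimal value is at least $\frac12+t\kappa_3$. Since $F\le0$, the regret is at least $t\sum_{n\le T}(\kappa_3-F_{\mathbf a}(x^n))$. Changing measure and using (D.1), the expected regret averaged over $\mathbf a$ is at least
$$tT\,(\kappa_3-C/\mu-C\kappa_4)\ \ge\ \tfrac12\kappa_3\kappa_4\sqrt{\mu T},$$
provided $\kappa_4$ is small and $m$ is large in terms of $N$. Since $\mu\ge\lfloor m/j\rfloor^j$, the theorem follows. ∎
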